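# Subspace Identification of Generic Heterogeneous Networks from Local Data: An Isoperimetric Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study networks of non-identical LTI subsystems that interact through their unmeasured states along a known graph. Every subsystem has $n$ states and $p<n$ outputs, all system and coupling matrices are generic, and the initial state and the signals outside the measured window are arbitrary. The main result concerns infinite vertex-transitive graphs with an *escape property*, a class that includes the standard lattices, regular trees and all Cayley graphs of finitely generated bi-orderable groups. On such a graph, noise-free local data can determine a subsystem and its couplings (up to local similarity transformations) if and only if $p/n$ exceeds the vertex isoperimetric constant. At or below this threshold, every local record is compatible with every generic model. Above it, the matrices are obtained from sufficiently rich data by singular value decompositions and linear equations. On the lattice $\mathbb Z^d$, one scalar output per node suffices for every order, and for $n\ge 2p$ the smallest possible window radius is $dn/p$ up to absolute constant factors. Under white Gaussian local excitation, independent noise and bounded output power, the estimates from $T$ samples converge at the rate $T^{-1/2}$, with constants that do not depend on the network size.**

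## I. Introduction

Distributed control of platoons, flexible structures and discretized partial differential equations requires state-space models that respect the interconnection pattern. For a large network, such a model has to be built piece by piece from measurements in small windows. The obstacle is that each window is driven by the states of the surrounding subsystems, and these are not measured.

In [1], Yu, Verhaegen and Hansson treated this problem for a chain of identical subsystems. They observed that a long cluster has more outputs than unknown boundary signals, which makes its data matrix rank deficient. Assuming, among other conditions, that certain time-varying observability and controllability matrices have full rank, they characterized the subsystem through two non-convex rank problems, which were solved heuristically. Heterogeneous networks were left open. In [2], neighboring states were approximated by local inputs and outputs, assuming a well-conditioned observability Gramian. In [3], local and global dynamics were separated by nuclear norm minimization. Individual subsystems of heterogeneous networks were later addressed in [4] and [5]. The latter, which is the closest earlier work, intersects subspaces in time and in space and gives sufficient conditions for consistency. Other studies take the node dynamics as known [6], or identify transfer functions between node signals [7], [8]. To our knowledge, it has not been determined how many outputs per node, and how large a window, the local identification of unknown state-coupled subsystems requires.

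This paper answers these questions for generic networks on a broad class of graphs. It turns out that the counting argument of [1] describes an exact limit. Let $h$ be the infimum, over all finite clusters, of the fraction of nodes that lie on the boundary of the cluster. On a vertex-transitive graph with the escape property of Definition 4, and with arbitrary unmeasured signals, we prove in Theorem 2 that
$$\text{generic subsystems are locally identifiable}\iff p/n>h .$$
Hence on the 3-regular tree each node needs more than $n/2$ outputs. On a lattice a single output suffices for any $n$, even though all couplings have full rank $n$. The latter conclusion also holds without symmetry, under the escape property and uniformly subexponential growth (Theorem 3). On $\mathbb Z^d$ the window radius is determined up to an absolute constant when $n\ge2p$ (Theorem 4).

The solution has two ingredients. *First*, a state located at one node cannot reach an output at distance $r$ in fewer than $r$ steps. We therefore select from the data the free responses that vanish outside the light cone of a node. If these responses reveal exactly the state space of that node, the structured realization problem becomes linear. *Second*, we show that generically they do. States far from the node are eliminated by the surplus of outputs over boundary signals. States near the node are eliminated by sending them along disjoint paths that the light cone cannot catch.

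Several ideas are borrowed. Localizing states by finite propagation speed is the principle of the boundary control method [9]. It was applied to scalar graph Laplacians in [10], whose two-points condition is a relative of our escape property. Generic rank and unknown-input observability are classical topics for structured systems [11], [12], and Lemmas 1 and 2 are results of that type, proved here in the form we need. Isoperimetry plays a similar role for linear cellular automata [13].

Section II formulates the problems, and Section III shows when local data carry no information. Section IV develops the algorithm under two rank assumptions. Section V verifies these assumptions and proves the threshold. Noisy data are treated in Section VI, and Section VII concludes.

As for notation, $X^\dagger$ is the Moore–Penrose inverse of $X$, and $\|X\|$ and $\|X\|_F$ are its spectral and Frobenius norms. The graph distance is $\delta(v,w)$, and $\mathcal N_r(v)=\{w:\delta(v,w)\le r\}$. A finite node set $S$ has interior $S^\circ=\{w:\mathcal N_1(w)\subseteq S\}$ and boundary $\partial S=S\setminus S^\circ$. A set used as a subscript indicates stacking over that set.

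## II. Preliminaries and Problem Definition

Let $G$ be a known infinite, connected, undirected graph with node set $V$ and finite degrees. Node $v$ carries the subsystem
$$\Sigma_v:\qquad x_v(t+1)=\sum_{w\in\mathcal N_1(v)}A_{vw}x_w(t)+B_vu_v(t),\qquad y_v(t)=C_vx_v(t), \tag{1}$$
with $x_v\in\mathbb R^n$, $u_v\in\mathbb R^m$ and $y_v\in\mathbb R^p$. Throughout,
$$1\le p<n,\qquad m\ge0,\qquad \nu=\lceil n/p\rceil .$$
The initial state is arbitrary. A trajectory with zero input is called a *free response*.

The family of all matrices in (1) is denoted by $\theta$. A statement holds for *generic* $\theta$ if it holds outside the zero sets of countably many nonzero polynomials, each involving finitely many entries of $\theta$. In particular, it holds almost surely after the entries of any network receive arbitrarily small independent perturbations that have densities.

Let $\mathcal A$ be the global state matrix and write $\mathcal C_wx=C_wx_w$. Let $E_a$ embed $\mathbb R^n$ as the global states supported at node $a$. Since $\mathcal A$ only couples neighbors,
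$$\mathcal C_w\mathcal A^tE_a=0\quad\text{for } t<\delta(a,w). \tag{2}$$
The pairs $(w,t)$ with $t\ge\delta(a,w)$ form the *light cone* of $a$.

To identify $\Sigma_v$, we use the samples in the space-time window
$$\Lambda_R(v)=\{(w,t):t\ge0,\ \delta(v,w)+t\le R\}.$$
The target node $v$ is omitted from the notation when it is clear. The data equation is
$$y_{\Lambda_R}=\mathcal O_R\,x(0)+\mathcal T_R\,u_{\Lambda_R}, \tag{3}$$
where $\mathcal O_R$ has the block rows $\mathcal C_w\mathcal A^t$, $(w,t)\in\Lambda_R$, and $\mathcal T_R$ consists of Markov parameters. The *local behavior* $\mathfrak B_R(\theta)$ is the space of all pairs $(u_{\Lambda_R},y_{\Lambda_R})$ that satisfy (3) for some $x(0)$. It contains everything that noise-free experiments on this window can show.

Equation (3) involves only states and matrices inside $\mathcal N_R(v)$. The infinite graph is thus a convenience: $\mathfrak B_R$ is the same in every finite network that has the same ball around $v$. Note also that every finite space-time window lies in some $\Lambda_R$.

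**Definition 1.** *The subsystem $\Sigma_v$ is identifiable within radius $R$ if the following holds. For every $\theta'$, generic or not, with the same graph and dimensions and with $\mathfrak B_R(\theta')\supseteq\mathfrak B_R(\theta)$, there are nonsingular matrices $Q_a$ such that*
$$A'_{ba}=Q_b^{-1}A_{ba}Q_a,\qquad B'_v=Q_v^{-1}B_v,\qquad C'_v=C_vQ_v \tag{4}$$
*for all equal or adjacent $a,b\in\mathcal N_1(v)$.*

**Problem 1:** Determine for which $G$, $n$, $p$ and $R$ the subsystems of a generic network are identifiable within radius $R$.

**Problem 2:** In the identifiable case, compute the order $n$ and the matrices (4) from local data, without non-convex optimization.

Problem 1 is treated in Sections III and V, and Problem 2 in Sections IV and VI. The decisive quantity is the vertex isoperimetric constant
$$h(G)=\inf\{|\partial S|/|S| : S\subset V \text{ finite and nonempty}\}.$$

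## III. Breakdown of local identification

**Definition 2.** *A finite node set $W$ is uninformative if, for every $s$, every sequence $(u_W(t),y_W(t))_{t=0}^s$ is part of a trajectory of (1).*

A matrix that depends polynomially on $\theta$ has full rank generically once it has full rank for one $\theta$. We produce such special values as follows.

Call the $n$ state coordinates of a node its *slots*, and its $p$ output coordinates its *channels*. A *lane* is a sequence of distinct slots $\sigma_0,\dots,\sigma_L$, with consecutive slots at equal or adjacent nodes, together with a channel at the node of $\sigma_0$. Suppose that some lanes share no slot and no channel. Choose zero-one matrices in (1) such that, in each lane, $\sigma_j$ copies $\sigma_{j+1}$ at every step and the channel reads $\sigma_0$. In a free response, the channel then displays the initial content of $\sigma_t$ at each time $t\le L$.

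**Example 1.** *Take six consecutive nodes of a chain with $n=2$ and $p=1$, and let $a_j,b_j$ be the slots of node $j$. Use the lanes $(a_1)$, $(a_2,a_3)$, $(b_3,b_2,b_1)$ and their mirror images. The twelve outputs $y_j(t)$ with $t<\min\{j,7-j\}$ then display the twelve initial state coordinates. For every $\theta$, these outputs depend on no other states. Hence they generically determine the states of the six nodes.*

**Lemma 1.** *Let $W$ be finite and assume that*
$$p\,|S\cap W|\le n\,|\partial S|\quad\text{for every finite } S\subset V. \tag{5}$$
*Then $W$ is uninformative for generic $\theta$.*

*Proof:* Fix $s$ and an integer $L\ge\max\{s,1\}$. Join a source to every node of $W$ by an arc of capacity $p$. Give every node capacity $n$ and every edge unlimited capacity. The sinks are the nodes at distance $L$ from $W$.

A finite cut consists of the source arcs to a set $W_0\subseteq W$ and a finite node set $U$ that meets every path from $W\setminus W_0$ to a sink. Let $S$ consist of $U$ and all nodes reachable from $W\setminus W_0$ without meeting $U$. Then $S$ is finite, $\partial S\subseteq U$ and $W\setminus W_0\subseteq S$. By (5), the capacity of the cut is
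$$p|W_0|+n|U|\ge p|W_0|+p|S\cap W|\ge p|W|.$$
By the integral max-flow min-cut theorem [14], there are $p$ paths from each node of $W$ to the sinks, with at most $n$ paths in total through any node.

Turn these paths into disjoint lanes whose channels lie in $W$. Each lane has at least $L+1$ slots, so the entries of $y_W(0),\dots,y_W(s)$ in a free response are distinct coordinates of $x(0)$. The map from $x(0)$ to these outputs is therefore generically onto. Whatever the inputs are, any output record can then be produced by a suitable $x(0)$. ■

If $\mathcal N_R(v)$ is generically uninformative, then all generic networks have the same local behavior. They do not all have the same trace of $A_{vv}$, which (4) preserves. Hence a generic $\Sigma_v$ is not identifiable within radius $R$.

**Remark 1.** *For $m\ge1$, the breakdown also occurs in a fixed finite network with records of unlimited length. Take $L=p|W|$ in the flow problem. Each of the $L$ paths has at least $L$ nodes outside $W$, so the paths can be cut off at pairwise distinct nodes outside $W$. Feed each lane from an input at its last node. At all times, the outputs in $W$ are then distinct coordinates of the initial state and of unmeasured inputs. Thus Lemma 1 holds in every finite network that contains all nodes within distance $p|W|$ of $W$.*

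## IV. Realization of a single subsystem from light cones

### A. Two rank assumptions

Fix $v$ and integers $2\le\rho<R$. For a node $a$, let
$$\mathcal K_a=\{x:\ \mathcal C_w\mathcal A^tx=0\ \text{ for all }(w,t)\in\Lambda_R\text{ with }t<\delta(a,w)\}.$$
These are the initial states whose measured free response stays in the light cone of $a$. By (2), $\mathcal K_a$ contains the range of $E_a$.

**Assumption A.1** If $\mathcal O_\rho x=0$, then $x_w=0$ for all $w\in\mathcal N_2(v)$.

**Assumption A.2** If $a\in\mathcal N_\rho(v)$ and $x\in\mathcal K_a$, then $x_w=0$ for all $w\in\mathcal N_{\rho+1}(v)\setminus\{a\}$.

Neither assumption requires the states near the edge of the window to be observable. Both are established for generic networks in Section V.

### B. The algorithm

The algorithm takes any matrix $D$ whose column space is $\mathfrak B_R(\theta)$. For instance, let $z(k)$ stack $u_w(k+t)$ and $y_w(k+t)$ over $(w,t)\in\Lambda_R$, and take the vectors $z(k)$ as columns. Suppose that a finite network of $N$ subsystems is controllable and that its input is persistently exciting of order $Nn+R+1$, in analogy with the assumptions of [1]. Then the vectors $(x(k),u(k),\dots,u(k+R))$ span the whole space [15, Cor. 2]. By (3), this $D$ has the required column space.

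The following matrices are used.

- $Y$ consists of the output rows of $D$ indexed by $\Lambda_{\rho+1}$.
- $D_a$ consists of all input rows of $D$ and the output rows $(w,t)$ with $t<\delta(a,w)$.
- $D_*$ consists of all input rows of $D$ and the output rows $(w,t)$ with $t\le\delta(v,w)$.
- $J$ has the same row indices as $D_*$. It equals $I_m$ in the rows of $u_v(0)$ and is zero elsewhere.
- $\Pi_j$, for $j=0,1$, selects the blocks $(w,t+j)$, $(w,t)\in\Lambda_\rho$, from a vector indexed by $\Lambda_{\rho+1}$.

The shift structure used in [1] takes the form
$$\Pi_0\mathcal O_{\rho+1}=\mathcal O_\rho,\qquad \Pi_1\mathcal O_{\rho+1}=\mathcal O_\rho\mathcal A. \tag{6}$$

| | **Algorithm 1**: Light-cone identification of $\Sigma_v$ |
|---|---|
| Step 1 | For $a\in\mathcal N_2(v)$, compute an orthonormal basis $Z_a$ of the column space of $Y(I-D_a^\dagger D_a)$. The order is the number of columns of $Z_v$. |
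| Step 2 | For $a\in\mathcal N_1(v)$, solve $\Pi_1Z_a=\sum_{b\in\mathcal N_1(a)}\Pi_0Z_b\,\hat A_{ba}$. |
| Step 3 | Let $\hat C_v$ be the block row $(v,0)$ of $Z_v$. |
| Step 4 | If $m\ge1$, solve $\Pi_1YD_*^\dagger J=\Pi_0Z_v\,\hat B_v$. |

The number of arithmetic operations is polynomial in the size of $D$.

**Theorem 1.** *Let Assumptions A.1 and A.2 hold, and let $D$ have column space $\mathfrak B_R(\theta)$.*

1) *Algorithm 1 returns the order $n$ and matrices of the form (4).*
2) *Every $\theta'$ with the same graph and dimensions and with $\mathfrak B_R(\theta')=\mathfrak B_R(\theta)$ satisfies (4).*

*Proof:* 1) The vectors $Dg$ with $D_ag=0$ are exactly the measured free responses from states in $\mathcal K_a$. The column space in Step 1 is therefore $\mathcal O_{\rho+1}\mathcal K_a$. The matrix $\mathcal O_{\rho+1}$ involves only the states in $\mathcal N_{\rho+1}(v)$, so by A.2 this space is the range of $\mathcal O_{\rho+1}E_a$. By A.1, the blocks $\mathcal O_\rho E_b$, $b\in\mathcal N_2(v)$, placed side by side have full column rank. Consequently,
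$$Z_a=\mathcal O_{\rho+1}E_aQ_a \tag{7}$$
with $Q_a\in\mathbb R^{n\times n}$ nonsingular, and the equations in Steps 2 and 4 have at most one solution. From (6) and (7),
$$\Pi_1Z_a=\mathcal O_\rho\mathcal AE_aQ_a=\sum_{b\in\mathcal N_1(a)}\Pi_0Z_b\,Q_b^{-1}A_{ba}Q_a .$$
This identifies $\hat A_{ba}$, and (7) gives $\hat C_v=C_vQ_v$.

The zero-state response to an impulse at $(v,0)$ has $y_w(t)=0$ for $t\le\delta(v,w)$. Hence $D_*X=J$ is solvable, and $D_*^\dagger J$ is a solution. For any solution $X$, each column of $DX$ differs from the corresponding impulse response by a free response that vanishes at all $(w,t)\in\Lambda_R$ with $t\le\delta(v,w)$. The initial state of this free response lies in $\mathcal K_v$, and also in $\mathcal K_a$ for any neighbor $a$ of $v$. By A.2 it vanishes on $\mathcal N_{\rho+1}(v)$. Thus, for every solution $X$,
$$\Pi_1YX=\mathcal O_\rho E_vB_v=\Pi_0Z_v\,Q_v^{-1}B_v. \tag{8}$$

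2) Let $a\in\mathcal N_\rho(v)$. The free responses of $\theta'$ from states supported at $a$ belong to $\mathfrak B_R(\theta)$ and stay in the light cone of $a$. By A.2,
$$\mathcal O'_{\rho+1}E_a=\mathcal O_{\rho+1}E_aQ_a$$
for some $n\times n$ matrix $Q_a$. Hence $\mathcal O'_\rho=\mathcal O_\rho\mathbf Q$ with $\mathbf Q=\operatorname{diag}(Q_a)$.

Now let $a\in\mathcal N_2(v)$ and $c\in\mathbb R^n$. Since the behaviors are equal, there is a state $x'$ with $\mathcal O_\rho E_ac=\mathcal O'_\rho x'=\mathcal O_\rho\mathbf Qx'$. Then $Q_ax'_a=c$ by A.1, so $Q_a$ is nonsingular.

The matrices $Z_a=\mathcal O'_{\rho+1}E_a$ thus satisfy (7), which is the only property of $Z_a$ used in part 1). By (6) for $\theta'$, the primed matrices satisfy Steps 2 and 3 with these $Z_a$. The impulse response of $\theta'$ equals $DX$ for a solution $X$ of $D_*X=J$, and $\Pi_1YX=\Pi_0Z_vB'_v$. Uniqueness and (8) now give (4). ■

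**Remark 2.** *Theorem 1 needs no genericity, and it covers the homogeneous chain of [1]. Suppose that the time-varying observability matrix of $j$ consecutive nodes has full column rank, as assumed there. The states of any such interval are then determined by outputs that depend on that interval only. If the interval does not contain $a$, these outputs lie outside the light cone of $a$. Hence A.1 and A.2 hold with $\rho=j$ and $R=2j$. At the price of this wider window, both non-convex problems of [1] are replaced by linear algebra.*

## V. Generic identifiability

Subsection V-A shows that a state can be observed locally when the outputs outnumber the boundary signals. Subsection V-B derives A.1 and A.2 from this fact. The main results follow in Subsections V-C and V-D.

### A. Local observability

We call $\theta$ *$\ell$-observable* if, for every node $w$, a free response whose outputs vanish on $\Lambda_\ell(w)$ has $x_w(0)=0$.

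**Definition 3.** *The surplus of a finite node set $S$ is $f(S)=p|S|-n|\partial S|$. A nonempty set $S$ is overdetermined if $f(S)>f(S')$ for every proper subset $S'$, including the empty set.*

**Lemma 2.** *Let $S$ be overdetermined and $\theta$ generic. If a free response has $y_S(t)=0$ for $0\le t\le n|S|$, then $x_S(0)=0$.*

Appendix A contains the proof.

### B. The escape property

**Definition 4.** *The graph $G$ has the escape property if, for every node $a$, there is an injective map $\phi$ of $V\setminus\{a\}$ into itself such that $\phi(w)$ is adjacent to $w$ and*
$$\delta(a,\phi^t(w))>t\quad\text{for all } w\ne a,\ t\ge0 .$$

In words, runners starting at all nodes other than $a$ can flee simultaneously. They never collide, and they never enter the light cone of $a$.

**Example 2.** *The following graphs have the escape property.*

1) *Trees without leaves. Root the tree at $a$ and let $\phi(w)$ be any child of $w$.*

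2) *Graphs on $\mathbb Z\times F$ that contain all edges $(i,c)\sim(i+1,c)$, and whose other edges join nodes with equal first coordinate. This includes $\mathbb Z^d$, the honeycomb lattice drawn as a brick wall, and irregularly cross-linked chains (compare [10, Prop. 1.8]). For $a=(0,c_0)$, put $\phi(i,c)=(i+1,c)$ if $i\ge0$, and $\phi(i,c)=(i-1,c)$ otherwise. Reaching $\phi^t(i,c)$ from $a$ takes at least $|i|+t$ steps, and at least one more if $c\ne c_0$.*

3) *Cayley graphs, for any finite symmetric generating set, of groups with a total order that is invariant under left and right multiplication. This includes $\mathbb Z^d$ with any finite stencil that generates it, free groups and torsion-free nilpotent groups. Let $g$ be the largest generator. Put $\phi(w)=wg$ if $w>a$, and $\phi(w)=wg^{-1}$ if $w<a$. All of $\mathcal N_t(a)$ lies between $ag^{-t}$ and $ag^t$, and $\phi^t(w)$ does not.*

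**Lemma 3.** *Let $G$ have the escape property, and let generic networks on $G$ be $\ell$-observable. Put $\rho=\ell+2$ and let $R\ge3\ell+2\nu$. For generic $\theta$ and every node $v$, Assumptions A.1 and A.2 hold and $\Sigma_v$ is identifiable within radius $R$.*

*Proof: Step I.* Fix a node $a$ and put $L=\ell+2\nu-2$. Consider the linear map from the initial states in $\mathcal N_\ell(a)\setminus\{a\}$ to the free outputs at the pairs $(w,t)\in\Lambda_L(a)$ with $t<\delta(a,w)$. We show that it is generically injective.

For $w\ne a$, let $\iota(w)$ be the largest $t$ such that $w$ is in the range of $\phi^t$. It exists because every such $t$ is less than $\delta(a,w)$. Since $\phi$ is injective, $\iota(\phi(w))=\iota(w)+1$. Choose $p\times n$ matrices $\Gamma_j$, indexed modulo $\nu$, whose stack has rank $n$. For $w\ne a$, set
$$A_{\phi(w)\,w}=I_n,\qquad C_w=\Gamma_{\iota(w)},$$
and let all other matrices be zero. A free response then satisfies
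$$y_{\phi^t(w)}(t)=\Gamma_{\iota(w)+t}\,x_w(0),\qquad t=0,\dots,\nu-1,$$
and these outputs determine $x_w(0)$. If $w\in\mathcal N_\ell(a)\setminus\{a\}$, the pairs $(\phi^t(w),t)$ belong to $\Lambda_L(a)$, and they lie outside the light cone of $a$. The map is injective for this $\theta$, and hence generically.

*Step II.* Assumption A.1 holds because $\Lambda_\ell(w)\subseteq\Lambda_\rho(v)$ for $w\in\mathcal N_2(v)$.

To prove A.2, let $a\in\mathcal N_\rho(v)$ and $x\in\mathcal K_a$. After subtracting $E_ax_a$, we may assume that $x_a=0$. Let $w\in\mathcal N_{R-\ell}(v)$ satisfy $\delta(a,w)>\ell$. Then $\Lambda_\ell(w)\subseteq\Lambda_R(v)$, and every $(w',t)\in\Lambda_\ell(w)$ satisfies
$$\delta(a,w')\ge\delta(a,w)-(\ell-t)>t .$$
Thus $x_w=0$ by $\ell$-observability.

Since $\rho+L\le R-\ell$, we have $\mathcal N_L(a)\subseteq\mathcal N_{R-\ell}(v)$ and $\Lambda_L(a)\subseteq\Lambda_R(v)$. The outputs on $\Lambda_L(a)$ depend only on the states in $\mathcal N_L(a)$, and these have been shown to vanish outside $\mathcal N_\ell(a)\setminus\{a\}$. By Step I they vanish there too. So $x$ is zero on $\mathcal N_{R-\ell}(v)$, which contains $\mathcal N_{\rho+1}(v)$.

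*Step III.* By (3), $\dim\mathfrak B_R(\theta)=m|\Lambda_R|+\operatorname{rank}\mathcal O_R$. This number is maximal for generic $\theta$. Hence $\mathfrak B_R(\theta')\supseteq\mathfrak B_R(\theta)$ forces equality, and Theorem 1 applies. ■

### C. The threshold

**Theorem 2.** *Let $G$ be vertex-transitive and $\theta$ generic.*

1) *If $p/n\le h(G)$, then every finite node set is uninformative, and no subsystem is identifiable within any radius.*
2) *If $p/n>h(G)$, then there is an integer $\ell$, depending only on $G$, $n$ and $p$, with the following property. For all $v$ and $t$, and for $R=2\ell+2t+1$, every $\theta'$ with $\mathfrak B_R(\theta')\supseteq\mathfrak B_R(\theta)$ has the same Markov parameters $\mathcal C_w\mathcal A^tE_vB_v$, $w\in V$, as $\theta$.*
3) *If $p/n>h(G)$ and $G$ has the escape property, then every subsystem is identifiable within radius $3\ell+2\nu$, and Algorithm 1 computes it.*

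*Proof:* If $p/n\le h(G)$, then (5) holds for every $W$, and Lemma 1 gives part 1).

If $p/n>h(G)$, some finite set has positive surplus. An inclusion-minimal set $S$ with positive surplus is overdetermined. So are its images under the automorphisms of $G$, and these images cover $V$. By Lemma 2, generic networks are $\ell$-observable with
$$\ell=n|S|+\max_{w,w'\in S}\delta(w,w').$$
Part 3) follows from Lemma 3 and Theorem 1.

For part 2), let $u$ be an impulse at node $v$ and time $\ell$. The zero-state response of $\theta'$ need not be assumed to lie in $\mathfrak B_R(\theta)$: this follows because the two behaviors are equal, by the dimension argument in Step III of Lemma 3. Hence
$$(\mathcal T'_R-\mathcal T_R)u_{\Lambda_R}=\mathcal O_Rx$$
for some $x$. The left side vanishes up to time $\ell$, so $\ell$-observability gives $x=0$ on $\mathcal N_{R-\ell}(v)$. The two impulse responses therefore agree on $\Lambda_{R-\ell}(v)$. This window contains $(w,\ell+t+1)$ whenever $\delta(v,w)\le t$. For all other $w$, both Markov parameters are zero by (2). ■

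In particular, on a vertex-transitive graph with the escape property, one output per node suffices for all orders exactly when $h(G)=0$, that is, when $G$ is amenable.

**Example 3.** *Large cubes show that $h(\mathbb Z^d)=0$. In the $k$-regular tree with $k\ge3$, at least $(k-1)|S^\circ|$ edges meet $S^\circ$. They form a forest inside $S$, so $(k-1)|S^\circ|<|S|$. Balls approach equality, and therefore $h=(k-2)/(k-1)$. On the 3-regular tree with $n=10$, six outputs per node identify a generic subsystem. With five outputs per node, no local record can distinguish two generic networks.*

**Remark 3.** *Part 3) needs some hypothesis beyond transitivity. On $\mathbb Z\times\{1,2\}$, join distinct nodes whose first coordinates differ by at most one, so that $h=0$. Let $v=(0,1)$, $w=(0,2)$ and $m<n$. Choose $\Xi\ne0$ with $C_v\Xi=0$ and $\Xi B_w=0$. Replacing $x_v$ by $x_v+\Xi x_w$ preserves the form (1) and all input-output trajectories. It changes $A_{vv}$ into $A_{vv}+\Xi A_{wv}$, which generically has a different trace.*

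On slowly growing graphs, symmetry can be dispensed with.

**Theorem 3.** *Let $G$ have the escape property, and let there be an integer $r$ such that*
$$|\mathcal N_r(w)|<(1-p/n)^{-r}\quad\text{for all } w\in V. \tag{9}$$
*For generic $\theta$, every subsystem is identifiable within a radius that depends only on $r$, $n$ and $p$, and Algorithm 1 computes it. If $\sup_w|\mathcal N_r(w)|$ grows subexponentially in $r$, this applies to $p=1$ and every $n$.*

*Proof:* Fix $w$. Among the subsets of $\mathcal N_r(w)$ that maximize $f$, choose an inclusion-minimal one, $S$. It is empty or overdetermined.

Suppose that $w\notin S$, and put $c_j=|\mathcal N_j(w)\setminus S|$, so that $c_0=1$. A boundary node of $S\cup\mathcal N_j(w)$ either belongs to $\partial S$, or lies outside $S$ at distance exactly $j$ from $w$. For $1\le j\le r$ it follows that
$$0\ge f(S\cup\mathcal N_j(w))-f(S)\ge pc_j-n(c_j-c_{j-1}).$$
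Hence $c_r\ge(1-p/n)^{-r}$, contrary to (9). So $w\in S$.

By Lemma 2, generic networks are $\ell$-observable with $\ell=r+n\lceil(1-p/n)^{-r}\rceil$. Now apply Lemma 3 and Theorem 1. ■

### D. The window size on lattices

**Theorem 4.** *Let $G=\mathbb Z^d$ with nearest-neighbor edges, and let $\theta$ be generic.*

1) *Every subsystem is identifiable within radius $(24d+20)\lceil n/p\rceil$, and Algorithm 1 computes it.*
2) *Every ball of radius at most $d(n/p-1)$ is uninformative. So is every set of at most $(n/p)^d$ nodes, whatever its shape.*

Appendix B contains the proof. For $n\ge2p$, the two radii differ by at most an absolute constant factor. Part 2) holds for records of any length.

**Remark 4.** *The one-output result benefits from the subsystems being different. In the homogeneous chain of [1] with $m=p=1$, the tuples $(A_l,A,A_r,B,C)$ and $(A_l^T,A^T,A_r^T,C^T,B^T)$ have the same Markov parameters. Generically they are not similar, because $\operatorname{tr}(A_lAA_r)\ne\operatorname{tr}(A_rAA_l)$.*

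## VI. Identification from noisy data

Consider a finite network of any size that coincides with $\theta$ on $\mathcal N_{R+n}(v)$. Additive process and measurement noise is now allowed in (1). Let $z(k)$ be the measured data vector of Subsection IV-B. Let $\xi(k)$ stack $u_w(k+t)$ for $w\in\mathcal N_R(v)$ and $-n\le t\le R$. Using $\xi(k)$ as an instrumental variable, we form
$$\hat D=\frac1T\sum_{k=n}^{n+T-1}z(k)\xi(k)^T .$$
Algorithm 1 is applied to $\hat D$. Singular values below a threshold $\tau$ are discarded in the pseudo-inverses and when computing the bases $Z_a$. The equations are solved by least squares.

**Theorem 5.** *Assume the following.*

1) *A.1 and A.2 hold at $v$.*
2) *Starting from rest, the inputs in $\mathcal N_R(v)$ can steer the states in $\mathcal N_R(v)$ to arbitrary values in $n$ steps.*
3) *The input coordinates in $\mathcal N_R(v)$ are i.i.d. standard Gaussian. As a family, they are independent of the collection formed by the initial state, the other inputs and the noises.*
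4) *Every measured output coordinate in $\mathcal N_R(v)$ has second moment at most $\kappa$ at all times, where $\kappa\ge1$.*

*Then there are constants $c,\tau_0>0$, depending only on $\rho$, $R$ and the network inside $\mathcal N_{R+n}(v)$, with the following property. Let $0<\eta<1$ and $\varepsilon=c\sqrt{\kappa/(\eta T)}$, and suppose that $\varepsilon\le\tau\le\tau_0$. With probability at least $1-\eta$, the algorithm returns the order $n$ and matrices within $\varepsilon$ of those in (4), for some $Q_a$ with $\|Q_a\|,\|Q_a^{-1}\|\le c$.*

Appendix C contains the proof. The choice $\tau=T^{-1/4}$ is admissible for all large $T$. Condition 2) is generic when $m\ge1$, because it holds for decoupled controllable subsystems. Condition 1) is generic in the identifiable cases of Theorems 2–4. The noises may be colored, and their distributions need not be known.

Conditions 3) and 4) restrict the unmeasured signals, whereas Definitions 1 and 2 do not. The lower bounds in Theorems 2 and 4 are not claimed under these additional restrictions.

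## VII. Conclusion

For generic heterogeneous networks on vertex-transitive graphs with the escape property, and with arbitrary unmeasured signals, local identification has a sharp threshold at $p/n=h(G)$. At or below it, local data exclude no generic model. Above it, the state space of each node can be read off from the responses confined to its light cone, and the system matrices follow from linear equations. On lattices this works with one output per node and a window radius of optimal order.

The generic results assume a common order and unrestricted matrices, so they do not cover couplings that are constrained to have low rank. The constants in Theorem 5 depend on local singular values, which we have not bounded and which may deteriorate quickly with $n$. The exact minimal radius on lattices, and the weakest graph condition that can replace the escape property, remain open.

## Appendix A
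## Proof of Lemma 2

Let $P$ select the states of $S^\circ$ from $x_S$. Let $F$ be the submatrix of $\mathcal A$ with rows in $S^\circ$ and columns in $S$, and let $H=\operatorname{diag}(C_w)_{w\in S}$. Every free response satisfies
$$Px_S(t+1)=Fx_S(t),\qquad y_S(t)=Hx_S(t).$$

*Step I.* We show that, generically, the equations
$$Fx=\lambda Px,\qquad Hx=0 \tag{10}$$
have no complex solution $(\lambda,x)$ with $x\ne0$.

Regard the free entries of $F$ and $H$ as a point of $\mathbb C^M$. Fix a nonempty $U\subseteq S$, and consider the vectors $x$ with $x_w\ne0$ exactly for $w\in U$. With $x$ taken up to scaling, the pairs $(\lambda,x)$ form a variety of dimension $n|U|$.

For a fixed pair, (10) consists of affine equations in the entries of $F$ and $H$. There are $p$ nontrivial equations for each node of $U$. There are $n$ nontrivial equations for each $w\in S^\circ$ such that $\mathcal N_1(w)$ meets $U$. These equations involve different rows of $F$ and $H$, so they are independent. Their number is
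$$p|U|+n\big(|S^\circ|-|(S\setminus U)^\circ|\big)=n|U|+f(S)-f(S\setminus U)>n|U|.$$
The variety of all solutions $(F,H,\lambda,x)$ with this support therefore has dimension less than $M$. Its projection to $\mathbb C^M$ lies in the zero set of a nonzero polynomial. The real points of that set lie in the zero set of a nonzero real polynomial. There are finitely many sets $U$, which proves the claim.

*Step II.* Define
$$\mathcal V_0=\ker H,\qquad \mathcal V_{j+1}=\{x\in\ker H: Fx\in P\mathcal V_j\}.$$
These subspaces decrease, and they stay constant once two consecutive ones agree. Thus $\mathcal V=\mathcal V_{n|S|}$ satisfies $F\mathcal V\subseteq P\mathcal V$, and there is a linear map $\Phi$ of $\mathcal V$ into itself with $Fx=P\Phi x$ on $\mathcal V$. If $\mathcal V\ne\{0\}$, a complex eigenvector of $\Phi$ solves (10). Hence $\mathcal V=\{0\}$.

By induction on $j$, a free response with $y_S(0)=\dots=y_S(j)=0$ has $x_S(0)\in\mathcal V_j$. Taking $j=n|S|$ proves the lemma. ■

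## Appendix B
## Proof of Theorem 4

Write $|w|=\sum_i|w_i|$ and $\mathbb S_r=\{w:|w|=r\}$. If $w\in\mathbb S_r$ and $w'\in\mathbb S_{r-1}$ are adjacent and differ in coordinate $i$, put $\alpha(w,w')=|w_i|/r$. If $w'$ has $j$ zero coordinates, direct summation gives
$$\sum_{w'}\alpha(w,w')=1,\qquad \beta(w'):=\sum_w\alpha(w,w')=\frac{r-1+d+j}{r}. \tag{11}$$
In the flows below, the *load* of a node is the total amount that reaches it or originates there.

*Step I: the lower bounds.* Let $W$ be the ball of radius $r_0\le d(n/p-1)$ around the origin. Let every node of $W$ emit $p$ units of flow. Each $w'\in\mathbb S_{r-1}$ sends the fraction $\alpha(w,w')/\beta(w')$ of its load to its neighbor $w\in\mathbb S_r$.

If the loads on $\mathbb S_{r-1}$ are at most $g$, then by (11) a node of $\mathbb S_r$ receives at most $gr/(r+d-1)$. By induction, the loads on $\mathbb S_r$ are at most $p(1+r/d)\le n$ for $r\le r_0$. The maximal load does not increase afterwards. All flow emitted in a finite set $S$ passes through $\partial S$, so (5) holds.

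Next let $|W|\le(n/p)^d$. The Loomis–Whitney inequality [16] bounds $|S|^{d-1}$, for nonempty finite $S$, by the product of the sizes of the projections of $S$ along the $d$ axes. Every axis-parallel line that meets $S$ also meets $\partial S$, so $|S|^{d-1}\le|\partial S|^d$. Therefore
$$p|S\cap W|\le p|W|^{1/d}|S|^{(d-1)/d}\le n|\partial S|.$$
In both cases, Lemma 1 gives part 2).

*Step II: reduction to lanes.* Put
$$r_1=(8d+4)\nu,\qquad \ell=r_1+2\nu,\qquad \epsilon=1/(4\nu).$$
Then $r_1$ is even and $\epsilon n\le p/4$. By (11),
$$1\le\beta(w')\le1+\epsilon\quad\text{for } w'\in\mathbb S_{r-1},\ r\ge8d\nu. \tag{12}$$

We shall cover all slots of $\mathcal N_\ell(0)$ by disjoint lanes, such that a lane whose channel is at $w$ has at most $\ell-|w|+1$ slots. Every initial state coordinate of the ball then appears among the outputs on $\Lambda_\ell(0)$. For every $\theta$, these outputs depend only on the states of the ball. So, by translation, generic networks are $\ell$-observable. Since $3\ell+2\nu=(24d+20)\nu$, part 1) follows from Lemma 3 and Theorem 1.

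*Step III: a flow problem.* Call a node of the ball *outer* if $|w|\ge r_1$. Call the remaining nodes *odd* or *even* according to the parity of $|w|$. Let $n$ units of flow enter at each node of $\mathbb S_\ell$ and move inward, one sphere at a time, until they stop. We impose three constraints.

(a) An outer node has load exactly $n$, and at most $p$ units stop there.

(b) An odd node has load at most $n$, and at most $p$ units stop there. The amount that stops is *charged* to inward neighbors of the node.

(c) An even node has load at most $n-p$, nothing stops there, and at most $p$ units are charged to it.

This is a network flow problem with integer lower and upper bounds. Indeed, each node is split into two by an arc that carries its load. Flow that stops at a node leaves through an arc of capacity $p$. At an odd node, it must then pass through a second arc of capacity $p$ that belongs to an inward neighbor. Such a problem has an integer solution whenever it has a real one [14]. We construct a real solution.

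For $r_1<r\le\ell$, send $n\alpha(w,w')/\beta(w')$ from $w\in\mathbb S_r$ to $w'\in\mathbb S_{r-1}$. Then $w'$ receives exactly $n$. By (12), $w$ forwards between $n/(1+\epsilon)$ and $n$, so at most $\epsilon n\le p$ stops at $w$. Each node of $\mathbb S_{r_1}$ stops $p$ and forwards $n-p$.

From $\mathbb S_{r_1}$ inward, both forwarded amounts and charges are split in the proportions $\alpha$. An odd node with load $g$ stops $\min\{g,\,p/(1+\epsilon)\}$. By (12), no even node is charged more than $p$.

For even $r\le r_1$, let $\gamma_r$ be the largest amount forwarded by a node of $\mathbb S_r$. If $\gamma_r\le n-p$, the loads on $\mathbb S_{r-1}$ are at most $(1+\epsilon)\gamma_r\le n$. Moreover $(1+\epsilon)^2\gamma_r-\gamma_r\le2\epsilon n\le p/2$, and so
$$\gamma_{r-2}\le\max\{(1+\epsilon)^2\gamma_r-p,\,0\}\le\max\{\gamma_r-p/2,\,0\}.$$
Since $\gamma_{r_1}=n-p\le(\nu-1)p$, no flow reaches the radius $r_1-4(\nu-1)=8d\nu+4$. Thus (12) has been used only in its range of validity, and (a)–(c) hold.

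*Step IV: the lanes.* Decompose an integer solution into unit paths. Give each path its own slot at every node that it visits, and its own channel at the node $w$ where it stops. This yields lanes with exactly $\ell-|w|+1$ slots. By (a), they cover all slots of the outer nodes.

At every other node, divide the unused slots into $p$ groups of at most $\nu$ slots, one group for each channel. By (c), an even node has at least $p$ unused slots and no used channel. Its groups can therefore be chosen nonempty, and they form $p$ lanes.

At an odd node, a nonempty group whose channel is unused also forms a lane. If its channel is used, the unit of flow that uses it is charged to an adjacent even node. Append the group to the far end of one of the $p$ lanes of that node. By (c), this can be done with at most one appended group per lane.

The new lanes have at most $2\nu$ slots, and their channels are at nodes with $\ell-|w|\ge2\nu$. All slots are now covered as required in Step II. ■

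## Appendix C
## Proof of Theorem 5

*Step I: the mean.* By linearity and time invariance,
$$z(k)=D\xi(k)+\zeta(k).$$
Here $\zeta(k)$ depends only on the initial state, the noises and the input samples that are not in $\xi(k)$. It is therefore independent of $\xi(k)$, and $\mathbb E[z(k)\xi(k)^T]=D$.

The columns of $D$ are noise-free impulse responses. They depend only on the network inside $\mathcal N_{R+n}(v)$, and they belong to $\mathfrak B_R(\theta)$. By condition 2), the columns for past inputs span all free responses on $\Lambda_R$. The other columns produce all values of $u_{\Lambda_R}$. Hence $D$ has column space $\mathfrak B_R(\theta)$.

*Step II: the variance.* Let $\mu_i$ be the Euclidean norm of row $i$ of $D$. Independence and the Gaussian moments give
$$\mathbb E(z_i\xi_j)^2\le3\mu_i^2+\mathbb E\zeta_i^2\le3\,\mathbb Ez_i^2\le3\kappa .$$
If $k'>k+R+n$, then $\xi(k')$ is independent of the triple $(z(k),\xi(k),\zeta(k'))$. Conditionally on this triple, $z(k')\xi(k')^T$ has mean $D$. The summands of $\hat D$ with indices $k$ and $k'$ are thus uncorrelated. If $D$ has $q$ entries, it follows that
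$$\mathbb E\|\hat D-D\|_F^2\le3\kappa q\,(2R+2n+1)/T .$$
By Markov's inequality, with probability at least $1-\eta$,
$$e:=\|\hat D-D\|\le\sqrt{3\kappa q\,(2R+2n+1)/(\eta T)} .$$

*Step III: perturbation.* We use three standard facts [17].

- If $\|\hat M-M\|<\tau$ and $\tau$ is at most half the smallest nonzero singular value of $M$, then truncating $\hat M$ at $\tau$ gives a matrix that has the rank of $M$ and lies within $2\|\hat M-M\|$ of $M$.
- On matrices of a fixed rank, the pseudo-inverse is locally Lipschitz, and so is the orthogonal projector onto the column space.
- If two orthogonal projectors of equal rank differ by $e'$ in norm, then every orthonormal basis of one range is within $\sqrt2\,e'$ of an orthonormal basis of the other.

Choose $\tau_0$ small and $c$ large in terms of $D$. Apply the first two facts to $D_a$ and $D_*$, and then to $Y(I-D_a^\dagger D_a)$. All rank decisions are then correct, so the order is $n$. The computed value of $YD_*^\dagger J$ has error $O(e)$. By the third fact, the computed bases are within $O(e)$ of exact orthonormal bases $Z_a$.

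For these exact bases, the coefficient matrices in Steps 2 and 4 of the algorithm have full column rank. Their singular values, like those of the matrices $Q_a$ in (7), do not depend on which orthonormal bases occur. The least-squares solutions and $\hat C_v$ are therefore within $O(e)$ of the exact ones given by Theorem 1. All implied constants depend only on $\rho$, $R$ and the network inside $\mathcal N_{R+n}(v)$. Enlarging $c$ completes the proof. ■
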